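# Convergence and Permanent Stagnation of the Smoothed CGS Method in Hilbert Space: The Threshold 1/3 for Spectra of Small Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The descent methods of Lukšan and Vlček obtain their directions from the CGS method with two-parameter residual smoothing, and they rely on its finite termination. We study what remains in Hilbert space, where finite termination is lost. Let $B$ be the preconditioned operator, and assume exact arithmetic and no exact breakdown. If the spectrum of $B$ lies in a disc $|\lambda-1|\le\delta<1/3$ and has sufficiently small logarithmic capacity (for example, if it is countable), then the smoothed residuals tend to zero. Nothing is assumed about near-breakdowns. The constant $1/3$ cannot be increased. For every $\delta>1/3$ we construct problems with $\|I-B\|\le\delta$ on which the method never breaks down and the residuals stay away from zero. The operator can be tridiagonal with countable spectrum, or normal with a spectrum of arbitrarily small capacity. The convergence theorem also covers all operators in a fixed small neighbourhood of the identity and, under a nondegeneracy condition on the right-hand side, all invertible compact perturbations of the identity.

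**Keywords**

Inexact Newton methods, nonsymmetric linear equations, CGS method, residual smoothing, stagnation, Padé approximants, logarithmic capacity

**AMS classification.** 65F10, 65J10, 41A21

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with inner product written as $x^Ty$, and let $A$ be a bounded operator on $\mathcal H$. Given $f\in\mathcal H$ and $0<\overline\omega<1$, consider the problem of finding $s\in\mathcal H$ such that

$$\|As+f\|\le\overline\omega\|f\|. \tag{1.1}$$

Let $C$ be a boundedly invertible preconditioner. Denote

$$B=AC^{-1},\qquad S=I-B,\qquad g(z)=f^T(z-S)^{-1}f .$$

Spectra and resolvents refer to the complexification of $\mathcal H$. We call a pole of $(z-S)^{-1}$ *visible* if $(z-S)^{-1}f$ and $g(z)$ have poles of the same order there, order zero being allowed. If $S$ is normal, then every pole is visible, since the two residues are $Ef$ and $\|Ef\|^2$ with an orthogonal projector $E$.

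We apply the smoothed CGS method to (1.1) in exact arithmetic and use the following assumptions, where $0<\delta<1$.

*A1: No denominator of the method (Algorithm 1 below) ever vanishes.*

*A2: $B$ is invertible. The spectrum of $S$ consists of a compact set $K\subset\{|z|\le\delta\}$ and finitely many (possibly no) outliers with $|z|>\delta$. Each outlier is a visible pole of the resolvent.*

Assumption A1 only says that the iteration is defined for all steps.

Inequality (1.1) is the condition imposed on direction vectors by Lukšan and Vlček [7]. Their global convergence proofs do not use the dimension of the space. The dimension enters when (1.1) has to be achieved: the smoothed CGS method is justified in [7] by its termination after at most $n$ steps in $\mathcal R^n$. Many test problems in [7] are discretized differential equations, for which this guarantee disappears as the mesh is refined. We therefore ask whether smoothing and a good preconditioner can replace finite termination. We show that they can if $\delta<1/3$ and $K$ has small capacity, and that they cannot in general for any $\delta>1/3$. For comparison, the Richardson iteration converges whenever $\|S\|<1$.

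The corresponding question for GMRES is well understood, see e.g. [3] for compact $S$. For nonsymmetric Lanczos-type methods, the estimates known to us contain quantities produced by the iteration itself, such as inf-sup constants of Krylov subspaces [1] or the conditioning of the eigenvectors of the Lanczos matrix [5]. In finite dimension the eigenvalues do not determine the residual history [4].

The difficulty is that the CGS polynomials are denominators of Padé approximants to $g$, and they can have zeros far from the spectrum. The theorems of Nuttall [8] and Pommerenke [9] give convergence of these approximants in capacity, which says nothing at the prescribed point $z=1$. Locally uniform convergence can fail for every subsequence [6]. Beckermann [2] controls spurious zeros when the recurrence coefficients are bounded, a condition that A1 and A2 do not provide. We borrow the basic estimate of [8]-[9] (Lemma 1) and, as in [2], work with products of orthogonal polynomials and functions of the second kind. The additional step is a bisection argument, which finds good iterations without any bound on the coefficients.

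Section 2 describes the method and the associated functions. Section 3 proves the convergence theorem. Section 4 contains the examples, which show that its rate and the threshold $1/3$ cannot be improved.

## 2 Smoothed CGS method

We need only the residual recurrences of Algorithm 2 in [7], which combines the CGS method [11] with the smoothing from [12] (see also [13]). We count the steps from zero and use the standard sign in the update of $\overline r_{k+1}$.

**Algorithm 1.** Residuals of the smoothed CGS method.

*Set* $r_0=\overline r_0=p_0=u_0=f$.
**for** $k=0,1,2,\ldots$ **do**
$\quad v_k=Bp_k,\quad \alpha_k=f^T\overline r_k/f^Tv_k,\quad q_k=u_k-\alpha_kv_k$,
$\quad \overline r_{k+1}=\overline r_k-\alpha_kB(u_k+q_k),\quad \beta_k=f^T\overline r_{k+1}/f^T\overline r_k$,
$\quad u_{k+1}=\overline r_{k+1}+\beta_kq_k,\quad p_{k+1}=u_{k+1}+\beta_k(q_k+\beta_kp_k)$,
$\quad V_k=\mathrm{span}\{\overline r_{k+1}-r_k,\;v_k\}$,
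$\quad r_{k+1}=$ *the shortest vector in* $r_k+V_k$.
**end do**

The full method also updates vectors $s_k$ with $r_k=As_k+f$ and stops when (1.1) holds. The smoothing guarantees

$$\|r_k\|\le\min_{j\le k}\|\overline r_j\|. \tag{2.1}$$

We recall the polynomial form of the CGS method [11], written in the variable $z=1-\lambda$. Let $\varphi_0=\pi_0=1$ and

$$\varphi_{k+1}=\varphi_k-\alpha_k(1-z)\pi_k,\qquad \pi_{k+1}=\varphi_{k+1}+\beta_k\pi_k. \tag{2.2}$$

As long as no breakdown occurs, $\varphi_k$ and $\pi_k$ have exact degree $k$, $\varphi_k(1)=1$, and

$$\overline r_k=\varphi_k(S)^2f,\qquad p_k=\pi_k(S)^2f,\qquad f^TP(S)\varphi_k(S)f=0\quad(\deg P<k). \tag{2.3}$$

In the rest of this section and in the lemmas of Section 3 we suppose that A1 and A2 hold. Constants in $O(\cdot)$ do not depend on the iteration indices. Define

$$\psi_k(z)=f^T(z-S)^{-1}\varphi_k(S)f .$$

For a polynomial $P$, the expression $(P(z)-P(S))(z-S)^{-1}$ is a polynomial in $z$ and $S$, of degree less than $\deg P$ in $S$. Hence $\chi_k=\varphi_kg-\psi_k$ is a polynomial, and (2.3) gives

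$$P(z)\psi_k(z)=f^T(z-S)^{-1}P(S)\varphi_k(S)f\qquad(\deg P\le k). \tag{2.4}$$

Taking $P=\varphi_k$ and using $f^T\overline r_k\ne0$, we see that $\psi_k$ has a zero of exact order $k+1$ at infinity. Therefore

$$W_{ij}=\varphi_j\psi_i-\varphi_i\psi_j=\varphi_i\chi_j-\varphi_j\chi_i\qquad(i<j)$$

is a polynomial of exact degree $j-i-1$. Direct substitution gives, for $i<j<l$,

$$W_{il}\varphi_j=W_{jl}\varphi_i+W_{ij}\varphi_l,\qquad W_{il}\psi_j=W_{jl}\psi_i+W_{ij}\psi_l. \tag{2.5}$$

Let $D$ be the monic polynomial whose zeros are the poles of $g$ in $|z|>\delta$, counted with their orders, and let $d=\deg D$. Write $f=f_K+f_{\rm out}$ by means of the spectral projectors belonging to $K$ and to the outliers. Visibility gives $D(S)f_{\rm out}=0$.

Let $b(z)$ be a positive multiple of $D(z)/z^d$ such that $|b(z)|\le1$ for $|z|\ge\delta$. Since $B$ is invertible, $b(1)\neq0$. For $\delta<\rho\le1$, denote

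$$|h|_\rho=\max_{|z|=\rho}|h(z)|,\qquad \|h\|_\rho=|bh|_\rho .$$

If $i\le j$, then $b\varphi_i\psi_j$ is holomorphic in $|z|>\delta$, including infinity. Thus $\|\varphi_i\psi_j\|_\rho$, and in particular $\|\psi_j\|_\rho$, is nonincreasing in $\rho$.

We use standard facts about the logarithmic capacity [10]. A disc has capacity equal to its radius. Countable sets have capacity zero, and adding them does not change the capacity. If $\mathrm{cap}\,K<\gamma$, then there is a monic polynomial $F$ of some degree $m\ge1$, with zeros in the convex hull of $K$, such that $\max_K|F|<\gamma^m$.

**Lemma 1** *Let $\delta<\rho_0<1$ and $\mathrm{cap}\,K<\gamma$. Then*

$$\|\psi_k\|_{\rho_0}=O\left(\left(\frac{\gamma}{\rho_0-\delta}\right)^k|\varphi_k|_{\rho_0}\right).$$

**Proof** Take $F$ as above. For $k\ge d$, write $k-d=qm+m'$ with $0\le m'<m$ and use (2.4) with $P=DF^qz^{m'}$. Since $P(S)f=P(S)f_K$, the right-hand side involves only the restriction $S_K$ of $S$ to the spectral subspace of $K$.

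The resolvent of $S_K$ is bounded on $|z|=\rho_0$, so the Cauchy formula gives $\|\varphi_k(S_K)\|=O(|\varphi_k|_{\rho_0})$. The spectral radius formula gives $\|P(S_K)\|=O(\gamma^k)$. Finally, on $|z|=\rho_0$ we have $|P(z)|\ge|D(z)/z^d|(\rho_0-\delta)^k$. □

For a polynomial $W(z)=w\prod_\nu(z-\zeta_\nu)$, denote $[W]=|w|\prod_\nu(1+|\zeta_\nu|)$. Clearly $|W(z)|\le[W]$ for $|z|\le1$. The converse estimate is a form of the classical minimum modulus lemma.

**Lemma 2** *Let $\deg W\le m$ and $0<\rho<\rho+\varepsilon\le1$. Then there is $\sigma\in[\rho,\rho+\varepsilon]$ such that $|W(z)|\ge(\varepsilon/12)^m[W]$ for $|z|=\sigma$.*

**Proof** A zero with $|\zeta|>2$ satisfies $|z-\zeta|\ge(1+|\zeta|)/3$ for $|z|\le1$. The remaining $m'$ zeros satisfy $1+|\zeta|\le3$ and $|z-\zeta|\ge|\sigma-|\zeta||$ for $|z|=\sigma$. By Chebyshev's theorem, the monic polynomial $\prod(\sigma-|\zeta|)$ of degree $m'$ has modulus at least $(\varepsilon/4)^{m'}$ at some point of any interval of length $\varepsilon$. □

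## 3 Convergence

We look for indices at which the difference defining $W_{ij}$ involves little cancellation. To *rescale the index $k$* means to multiply both $\varphi_k$ and $\psi_k$ by the same positive number. The polynomials $W_{ij}$ change accordingly, and (2.5) remains valid.

**Definition 1** *Let $i<l$, $\delta<\rho\le1$ and $Z\ge1$. We say that the pair $(i,l)$ is $(\rho,Z)$-balanced if the indices $i$ and $l$ can be rescaled so that*

$$[W_{il}]=1,\qquad \|\varphi_i\psi_i\|_\rho\le Z,\quad \|\varphi_i\psi_l\|_\rho\le Z,\quad \|\varphi_l\psi_l\|_\rho\le Z .$$

This property is preserved when $\rho$ or $Z$ increases. We first find balanced pairs with $l-i$ small relative to $i$. We then pass to consecutive indices, and finally show that these give small residuals.

**Lemma 3** *Let $\delta<\rho_0<\rho_2<1$ and $0<\eta<1$. There is $0<\gamma<\rho_0-\delta$, depending only on these four numbers, with the following property. If $\mathrm{cap}\,K<\gamma$, then the pair $(i,\lceil(1+\eta)i\rceil)$ is $(\rho_2,1)$-balanced for infinitely many $i$.*

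**Proof** (a) Define $\rho_1\in(\rho_0,\rho_2)$, $c$, $M$ and $\gamma$ by

$$\log\frac{\rho_2}{\rho_0}=\Big(1+\frac\eta4\Big)\log\frac{\rho_1}{\rho_0},\qquad c=\frac{\rho_2-\rho_1}{12},\qquad e^{M\eta/8}=\frac2{c^2},\qquad\gamma=(\rho_0-\delta)e^{-M-1}.$$

Rescale all indices so that $[\varphi_k]=1$ and denote $N_k(\rho)=-\log\|\psi_k\|_\rho$. This function is finite and nondecreasing, and it is concave in $\log\rho$ by the three circles theorem. Lemma 1 gives $N_k(\rho_0)\ge Mk$ for large $k$. Hence, for large $k$,

$$N_k(\rho_1)\ge Mk,\qquad N_k(\rho_2)\le(1+\eta/4)N_k(\rho_1). \tag{3.1}$$

Put $l=\lceil(1+\eta)i\rceil\le2i$. There are infinitely many $i$ with

$$N_l(\rho_1)\ge(1+3\eta/4)N_i(\rho_1). \tag{3.2}$$

Otherwise, iterating $i\mapsto l$ would give a sequence along which $N_k(\rho_1)/k\to0$, contrary to (3.1).

(b) Fix a large $i$ satisfying (3.2) and denote $N=N_i(\rho_1)$. Since $N\ge Mi$, we have $c^{2i}\ge2e^{-\eta N/8}$. By Lemma 2, $|\varphi_l|\ge c^{2i}$ on a circle of radius $\sigma\in[\rho_1,\rho_2]$. Using (3.1) and (3.2), we obtain

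$$\begin{aligned}[W_{il}]&\ge\|W_{il}\|_\sigma\ge c^{2i}\|\psi_i\|_{\rho_2}-\|\psi_l\|_{\rho_1}\\&\ge2e^{-(1+3\eta/8)N}-e^{-(1+3\eta/4)N}\ge e^{-(1+3\eta/8)N}.\end{aligned}$$

On the other hand, $\|\varphi_i\psi_i\|_{\rho_1}\le e^{-N}$, while $\|\varphi_i\psi_l\|_{\rho_1}$ and $\|\varphi_l\psi_l\|_{\rho_1}$ are at most $e^{-(1+3\eta/4)N}$. Now rescale the index $i$ by $e^{N/2}$ and the index $l$ by $e^{-N/2}/[W_{il}]$. Then $[W_{il}]$ becomes one and all three norms become at most one. □

**Lemma 4** *Let $(i,l)$ be $(\rho,1)$-balanced and let $\rho<\rho+\varepsilon\le1$. Then some pair $(j,j+1)$ with $i\le j<l$ is $(\rho+\varepsilon,(48/\varepsilon)^{8(l-i)})$-balanced.*

**Proof** (a) We first describe one bisection step. Let $(i,l)$ be $(\rho,Z)$-balanced and scaled as in Definition 1. Let $m=l-i$ and $i<j<l$. Rescale the index $j$ so that $\max([W_{ij}],[W_{jl}])=1$. By Lemma 2, there is a circle of radius $\sigma\in[\rho,\rho+\varepsilon]$ on which

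$$|W_{ij}/W_{il}|\le(12/\varepsilon)^{m-1},\qquad |W_{jl}/W_{il}|\le(12/\varepsilon)^{m-1}.$$

Since $\varphi_l\psi_i=W_{il}+\varphi_i\psi_l$, all four products $b\varphi_\mu\psi_\nu$ with $\mu,\nu\in\{i,l\}$ are bounded by $2Z$ on this circle. By (2.5), the products with $\mu,\nu\in\{i,j,l\}$ are bounded there by

$$8Z(12/\varepsilon)^{2m-2}\le Z(12/\varepsilon)^{2m}.$$

For $\mu\le\nu$, this bound extends to the circle of radius $\rho+\varepsilon$. Hence one of the pairs $(i,j)$ and $(j,l)$ is $(\rho+\varepsilon,Z(12/\varepsilon)^{2m})$-balanced.

(b) Start with the given pair, of length $m=l-i$, and repeat (a) with a middle index until consecutive indices are reached. In step $n=0,1,\ldots$, use $\varepsilon2^{-n-1}$ in place of $\varepsilon$. If this step is needed, the current length is at most $\lceil m2^{-n}\rceil\le2m2^{-n}$. The radius increases by at most $\varepsilon$ in total, and the final value of $Z$ is at most

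$$\prod_{n\ge0}\left(\frac{24\cdot2^n}{\varepsilon}\right)^{4m2^{-n}}=\left(\frac{48}{\varepsilon}\right)^{8m}.\qquad\square$$

**Lemma 5** *Let $(j,j+1)$ be $(\rho,Z)$-balanced with $\rho<1$. Then, for $k=j$ or $k=j+1$,*

$$\frac{|\varphi_k|_\rho}{|\varphi_k(1)|}\le\frac{4Z}{|b(1)|}\left(\frac{2\rho}{1-\rho}\right)^k .$$

**Proof** In the scaling of Definition 1, the polynomial $W_{j,j+1}$ is a constant of modulus one. Therefore both $b\varphi_j\psi_{j+1}$ and $b\varphi_{j+1}\psi_j$ are holomorphic and bounded by $2Z$ in $|z|\ge\rho$, including infinity. One of them, say $h$, satisfies $|h(1)|\ge|b(1)|/2$. Let $\varphi_k$ be the polynomial occurring in $h$.

For each zero $\zeta$ of $\varphi_k$ with $|\zeta|>\rho$, counted with multiplicity, divide $h$ by the Blaschke factor $\Theta_\zeta(z)=\rho(z-\zeta)/(\rho^2-\bar\zeta z)$. The maximum principle gives

$$\prod_{|\zeta|>\rho}|\Theta_\zeta(1)|^{-1}\le4Z/|b(1)|. \tag{3.3}$$

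Let $|z|\le\rho$. If $|\zeta|\le\rho$, then $|z-\zeta|/|1-\zeta|\le2\rho/(1-\rho)$. If $|\zeta|>\rho$, then $(1-\rho)(|\zeta|+\rho)\le2(|\zeta|-\rho^2)$, so that

$$\frac{|z-\zeta|}{|1-\zeta|}\le\frac2{1-\rho}\,\frac{|\zeta|-\rho^2}{|1-\zeta|}\le\frac{2\rho}{1-\rho}\,|\Theta_\zeta(1)|^{-1}.$$

Multiplying over all zeros of $\varphi_k$ and using (3.3), we get the assertion. □

**Theorem 1** *Let $0<\delta<1$ and $\theta>2\delta/(1-\delta)$. There is $\gamma>0$, depending only on $\delta$ and $\theta$, such that A1, A2 and $\mathrm{cap}\,K<\gamma$ imply*

$$\liminf_{k\to\infty}\|\overline r_k\|^{1/k}\le\theta^2 .$$

*If, in addition, $\theta<1$, then $r_k\to0$.*

**Proof** (a) Choose $\delta<\rho_0<\rho_2<\rho<1$ with $2\rho/(1-\rho)<\theta$. Put $\varepsilon=\rho-\rho_2$ and choose $0<\eta<1$ so that

$$(48/\varepsilon)^{8\eta}\,\frac{2\rho}{1-\rho}\le\theta .$$

Take $\gamma$ from Lemma 3 and apply Lemmas 3, 4 and 5 in turn. The resulting index $k$ satisfies $k\ge i$, so that $l-i\le\eta k+1$. Returning to the scaling $\varphi_k(1)=1$, we obtain infinitely many $k$ with

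$$|\varphi_k|_\rho=O(\theta^k). \tag{3.4}$$

(b) We show that $\|\overline r_k\|=O(|\varphi_k|_\rho^2)$. The Cauchy formula gives this bound for $\varphi_k(S)^2f_K$. The vector $\varphi_k(S)^2f_{\rm out}$ is a combination of finitely many fixed vectors. Its coefficients are the Taylor coefficients of $\varphi_k^2$ of order less than $\nu$ at the zeros $z_0$ of $D$, where $\nu$ is the multiplicity of $z_0$. If $|z_0|\le\rho_0$, they are $O(|\varphi_k|^2_\rho)$ by the Cauchy estimates.

Let $|z_0|>\rho_0$. By Lemma 1 and the maximum principle, the function

$$b\varphi_k\psi_k=(bg)\varphi_k^2-b\varphi_k\chi_k$$

is $O(|\varphi_k|^2_\rho)$ uniformly in $|z|\ge\rho_0$. The last term has a zero of order at least $\nu$ at $z_0$, while $bg$ is holomorphic and nonzero there. Thus the required coefficients of $\varphi_k^2$ coincide with those of $b\varphi_k\psi_k/(bg)$, and the Cauchy estimates apply again.

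Together with (3.4), this proves the first assertion. The second follows from (2.1). □

**Corollary 1** *There is an absolute constant $\delta_0>0$ such that, if A1 holds, then $r_k\to0$ in each of the following cases:*

*(a) A2 holds with $\delta<1/3$, and $K$ has capacity zero.*

*(b) The spectral radius of $I-B$ is at most $\delta_0$.*

*(c) $B$ is invertible, $S$ is compact, and the eigenvalues of $S$ with $|z|\ge1/3$ are visible.*

**Proof** The inequality $2\delta/(1-\delta)<1$ is equivalent to $\delta<1/3$, which gives (a). For (b), take $\gamma$ corresponding to $\delta=1/5$ and $\theta=3/4$, and choose $\delta_0<\min(\gamma,1/5)$. In case (c), the spectrum is countable, and there is $\delta<1/3$ for which the outliers are exactly the eigenvalues with $|z|\ge1/3$. Hence (a) applies. □

For discretized problems, this gives a number of inner iterations that does not depend on the mesh.

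**Corollary 2** *Let A1 and one of the cases of Corollary 1 hold. Let $B_n\to B$ strongly and $f_n\to f$. For each $0<\overline\omega<1$, there is $k$ such that, for all sufficiently large $n$, the method applied to $B_n$ and $f_n$ achieves (1.1) within $k$ steps without breakdown.*

**Proof** By Theorem 1, we can choose $k$ with $\|\overline r_k\|<\overline\omega\|f\|$. The operators $B_n$ are uniformly bounded and the limiting denominators are nonzero. By induction, the unsmoothed vectors of the first $k$ steps converge as $n\to\infty$. It remains to use (2.1). □

## 4 Examples of permanent stagnation

Divergence of $\overline r_k$ is not enough for a counterexample, since the smoothing can cancel growing components. We show that it fails when the planes $V_k$ turn too slowly.

**Lemma 6** *Let A1 hold and let $r_k\ne0$ for all $k$. Suppose that every unit vector of $V_{k+1}$ lies within distance $\tau_k$ of $V_k$, where $\sum\tau_k^2<\infty$. Then $\inf_k\|r_k\|>0$.*

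**Proof** The vector $r_{k+1}$ is orthogonal to $V_k$, so its projection onto $V_{k+1}$ has norm at most $\tau_k\|r_{k+1}\|$. Hence $\|r_{k+2}\|^2\ge(1-\tau_k^2)\|r_{k+1}\|^2$. The product of these factors, taken from a sufficiently large index, is positive. □

**Theorem 2** *Let $0<\delta<1$, $0<\theta<2\delta/(1-\delta)$ and $\gamma>0$. There are $\mathcal H$, $B$ and $f$ such that $\|I-B\|\le\delta$, A1 holds and*

$$\lim_{k\to\infty}\|\overline r_k\|^{1/k}>\theta^2 .$$

*If $\theta\ge1$, which is possible for every $\delta>1/3$, then also $\inf_k\|r_k\|>0$. The operator $B$ can be chosen either tridiagonal with countable spectrum, or normal with a spectrum of capacity less than $\gamma$.*

**Proof** (a) We first prescribe the polynomials. Choose $0<a<\delta$ with $\vartheta=2a/(1-a)>\theta$. Let $|c|\le a$ and let $\varepsilon>0$ be so small that

$$a+2\varepsilon\le\delta,\qquad \vartheta_0=\frac{2\varepsilon}{1-a-\varepsilon}<\min(1,\vartheta).$$

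Let $T$ be the symmetric tridiagonal operator on $\ell_2$ with diagonal $c,a,a,\ldots$ and off-diagonal entries $\varepsilon2^{-k}$, $k\ge1$. Its off-diagonal part is compact and has norm at most $\varepsilon$. Thus $T$ has countable spectrum, and the spectra of $T$ and of its leading sections lie in

$$\Sigma=[c-\varepsilon,c+\varepsilon]\cup[a-\varepsilon,a+\varepsilon].$$

We shall either take $c=a$ or make the two intervals disjoint. In the latter case, the first interval contains exactly one simple eigenvalue of each of these operators.

In both examples we shall have

$$f^TP(S)f=e_1^TP(T)e_1\qquad\text{for all polynomials }P. \tag{4.1}$$

The right-hand side is the integral of $P$ with respect to a positive measure with infinite support in $(-1,1)$. The numbers $f^T\overline r_k$ and $f^Tv_k$ are the integrals of $\varphi_k^2$ and $(1-z)\pi_k^2$. By induction they are positive, so A1 holds.

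By (2.3) and the uniqueness of orthogonal polynomials, $\varphi_k=Q_k/Q_k(1)$, where $Q_k$ is the characteristic polynomial of the section of order $k$. For $k\ge1$,

$$Q_{k+1}/Q_k=z-a-\varepsilon^24^{-k}Q_{k-1}/Q_k .$$

The last quotient is a diagonal entry of the resolvent of that section, so its modulus is at most $1/\mathrm{dist}(z,\Sigma)$. Denote

$$w(z)=\frac{z-a}{1-a},\qquad \xi_k=\frac{(1-a)^2(\varphi_k-\varphi_{k+1})^2}{1-z}.$$

By (2.2), $\xi_k$ is a polynomial and $\xi_k(S)f$ is a positive multiple of $v_k$. Uniformly on any compact set disjoint from $\Sigma\cup\{1\}$, we obtain

$$|\varphi_k|\asymp|w|^k,\qquad\varphi_{k+1}^2=\varphi_k^2\big(w^2+O(4^{-k})\big),\qquad\xi_k=\varphi_k^2\big(1-z+O(4^{-k})\big). \tag{4.2}$$

Here $\asymp$ means that the ratio lies between two positive constants. All zeros of $\varphi_k$, except at most one, lie in $[a-\varepsilon,a+\varepsilon]$. Therefore

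$$\varphi_k^2=O(\vartheta_0^{2k}),\qquad\xi_k=O(\vartheta_0^{2k})\qquad\text{on }[a-\varepsilon,a+\varepsilon]. \tag{4.3}$$

Note finally that $|w(-a)|=\vartheta$ and that

$$w^2\ \text{ and }\ 1-z\ \text{ have different logarithmic derivatives at } z=-a, \tag{4.4}$$

namely $-1/a$ and $-1/(1+a)$.

(b) For the tridiagonal example, take $c=a$ and $z_*=-a+\mathrm i\varepsilon$. By (4.4), for small $\varepsilon$ the numbers $w(z_*)^2$ and $1-z_*$ are linearly independent over the reals. Regard $\mathbb C$ as a real Euclidean plane and put

$$\mathcal H=\ell_2\oplus\mathbb C,\qquad S(x,y)=(Tx,\;z_*y+\varepsilon x_1),\qquad f=(e_1,0).$$

This operator is tridiagonal in the coordinates $\mathrm{Im}\,y,\mathrm{Re}\,y,x_1,x_2,\ldots$. Its spectrum is countable, $\|S\|\le a+2\varepsilon$, and (4.1) holds. For a real polynomial $P$,

$$P(S)f=\Big(P(T)e_1,\ \varepsilon e_1^T\big(P(z_*)-P(T)\big)(z_*-T)^{-1}e_1\Big)=\big(0,\kappa P(z_*)\big)+O(\|P(T)\|),$$

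where $\kappa=\varepsilon e_1^T(z_*-T)^{-1}e_1$ has a nonzero imaginary part. Thus (4.2) and (4.3) give $\|\overline r_k\|^{1/k}\to|w(z_*)|^2\ge\vartheta^2$.

Let $\theta\ge1$, so that $\vartheta>1$. Divide the vectors $\overline r_{k+1}-r_k$ and $\xi_k(S)f$, which span $V_k$, by $|\kappa\varphi_k(z_*)^2|$. Since $\|r_k\|\le\|f\|$, the results are, up to exponentially small errors,

$$\big(0,e^{\mathrm it_k}w(z_*)^2\big)\qquad\text{and}\qquad\big(0,e^{\mathrm it_k}(1-z_*)\big)$$

with real $t_k$. These two vectors form a uniformly well-conditioned basis of the plane $0\oplus\mathbb C$. Hence $V_k$ approaches this plane exponentially fast.

Moreover, $r_k=R_k(S)f$ for a real polynomial with $R_k(1)=1$. By (4.1), $f^TR_k(S)r_k=\|R_k(T)e_1\|^2>0$, so $r_k\ne0$. Lemma 6 applies.

(c) For the normal example, take $0<\ell<\min(\gamma,a/2)$, $c=-a+\ell$ and $\varepsilon<\ell/2$. The measure in (4.1) consists of a mass $m_0>0$ at a point $c'\in[c-\varepsilon,c+\varepsilon]$ and a measure $\mu_0$ with countable support in $[a-\varepsilon,a+\varepsilon]$.

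Let $\Gamma$ be the boundary of the square with vertices $c\pm\ell$ and $c\pm\mathrm i\ell$. It lies in $|z|\le a$, has a corner at $-a$, and does not meet $\Sigma$. Let $\mu_1$ be $m_0$ times the harmonic measure of the square at $c'$. Then $\int P\,d\mu_1=m_0P(c')$ for all polynomials $P$.

Let $\mathcal H$ be the real Hilbert space of functions $h\in L^2(\mu_0+\mu_1)$ with $h(\bar z)=\overline{h(z)}$. Let $S$ be multiplication by $z$ and let $f=1$. Then (4.1) holds, $S$ is normal, $\|S\|\le a+\varepsilon$, and the spectrum has capacity at most $\ell$.

Put $\zeta=z+a$. On $\Gamma$ we have $|\zeta|\le a$ and $\mathrm{Re}\,\zeta\ge|\zeta|/\sqrt2$. Since $|w|=\vartheta|1-\zeta/(2a)|$, there are $c_1,c_2>0$ with

$$\vartheta e^{-c_1|\zeta|}\le|w|\le\vartheta e^{-c_2|\zeta|}\qquad\text{on }\Gamma.$$

Near the corner $-a$ we have $|\mathrm{Im}\,\zeta|=|\zeta|/\sqrt2$. The density of $\mu_1$ there is comparable to $|\zeta|$, because the angle is a right angle. Denote $n_k=\vartheta^{2k}/k$, and let $y_k\in\mathcal H$ be equal to $\varphi_k^2/n_k$ on $\Gamma$ and to zero elsewhere. Integrating and using (4.2), we obtain

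$$\|\zeta^jy_k\|\asymp k^{-j}\quad(j=0,1,2),\qquad\big\|\,|\mathrm{Im}\,\zeta|\,y_k\big\|\asymp k^{-1}. \tag{4.5}$$

In particular, (4.3) and (4.5) give $\|\overline r_k\|^{1/k}\to\vartheta^2$.

Let $\theta\ge1$ and put $y_k'=k\zeta y_k$. For real $t,t'$ we have $|t+t'k\zeta|\ge k|t'||\mathrm{Im}\,\zeta|$. Hence (4.5) implies

$$\|ty_k+t'y_k'\|\asymp|t|+|t'|. \tag{4.6}$$

By (4.2), (4.3) and $\|r_k\|\le\|f\|$, the vectors $(\overline r_{k+1}-r_k)/n_k$ and $\xi_k(S)f/n_k$ differ from $w^2y_k$ and $(1-z)y_k$ by exponentially small errors. By (4.4), two fixed real combinations of $w^2$ and $1-z$ have the forms $1+O(\zeta^2)$ and $\zeta+O(\zeta^2)$. Using (4.5), we conclude that $V_k$ has a basis

$$y_k+O(1/k),\qquad y_k'+O(1/k).$$

On $\Gamma$, (4.2) also gives $y_{k+1}=y_k\,(1+O(1/k+|\zeta|))$. By (4.5), we get $y_{k+1}=y_k+O(1/k)$ and $y'_{k+1}=y_k'+O(1/k)$ in norm. In view of (4.6), we can take $\tau_k=O(1/k)$ in Lemma 6. The relation $r_k\ne0$ follows as in (b). □

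We close with several conclusions from Theorems 1 and 2.

1) For spectra of capacity zero in $|\lambda-1|\le\delta$, the supremum of $\liminf\|\overline r_k\|^{1/k}$ over all problems satisfying A1 is exactly $(2\delta/(1-\delta))^2$. In this class, the smoothed method always converges if $\delta<1/3$ and can stagnate permanently if $\delta>1/3$.

2) In the examples with $\theta\geq 1$, no iterate satisfies (1.1) when $\overline\omega$ is sufficiently small. This happens even for a normal $B$ with $\|I-B\|\le0.34$, where every Richardson step multiplies the residual norm by at most $0.34$. Thus the guarantee in [7] does not extend to Hilbert space without a further assumption.

3) Visibility cannot be dropped from Corollary 1(c). In the tridiagonal example, $B/(1-a)$ is an invertible compact perturbation of the identity, and scaling $B$ does not change the residuals.

4) The rate in Theorem 1 holds along a subsequence of the CGS residuals. The smoothing turns this into convergence of the whole sequence $r_k$, but the theorem gives no a priori bound on the number of steps.

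5) We have not determined the threshold when the capacity is unrestricted. The supremum of the admissible values of $\delta_0$ in Corollary 1(b) lies in $(0,1/3]$, and the value supplied by our proof is very small. Stagnation at $\delta=1/3$ itself is not treated here.
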